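# Hiding the Hypergraph at Polylogarithmic Cost: Node-Private Learning from I.I.D. or Realizable Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

When training examples have several owners, a dataset is a hypergraph whose nodes are people. *Fixed-graph* differential privacy (DP) protects the contents of a person's examples and treats the hypergraph as public. *Node* DP also protects the hypergraph. Recent work showed that the stronger guarantee costs little accuracy for gradient descent on simple graphs, and left hypergraphs open.

We prove that the two notions are statistically equivalent, up to polylogarithmic factors at constant $\varepsilon$, when the examples are i.i.d. and independent of the hypergraph. This holds for every task on countable spaces and every hypergraph, with no bound on degrees or on the number of owners per example. Any fixed-graph private algorithm with polynomially small $\delta$ can be simulated under node DP on every hypergraph that retains polylogarithmically more data at each degree bound. The simulation is not computationally efficient.

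We also give a polynomial-time reduction for worst-case realizable data. From an example-level private learner with sample complexity $N$, it builds a node-private learner that is correct on every example except those of $N\cdot\mathrm{polylog}$ people. This count is optimal up to the polylogarithmic factor.

## I. Introduction

A group message concerns its sender and all of its recipients. Protecting one of these people means protecting many examples, each shared with others. The usual approach is to select a subset of examples in which everyone appears at most $D$ times, and then train with noise calibrated to $D$. However, the selection can leak information, since removing one person can change which examples are kept throughout the dataset.

Ganesh, McKenna, McMahan, Smith, and Wu [1] set this problem aside by making the hypergraph public, and asked whether node DP can match their accuracy and efficiency. Aden-Ali et al. [2] and Bobocea and Smith [3] matched the accuracy of noisy gradient descent on simple graphs. Both papers leave hypergraphs open. There is also the broader question of whether *some* algorithm gains substantially from a public hypergraph. We show that, for i.i.d. examples, none does.

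We measure a hypergraph $H=(V,E)$ by how much data survives each degree bound $D\ge1$:
$$\nu_H(D)=\max\Big\{\sum_{e\in E}w_e:\ w\in[0,1]^E,\ \sum_{e\ni v}w_e\le D\ \text{ for all }v\in V\Big\}.$$
This is the linear program behind the standard Lipschitz extension of the edge count [4], [5].

Throughout, $M\ge2$ is a public bound on $|V|+|E|$ for all hypergraphs considered. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and write $\ell=\ln(M/\delta)$.

### A. Contributions & Results

Our main result reproduces the output distribution of an arbitrary fixed-graph algorithm.

**Theorem 1.** *There is $L=O(\ell^8/\varepsilon^3)$ such that the following holds. Let $A$ be a $(1,\delta_0)$-fixed-graph DP algorithm on $H_0=(V_0,E_0)$, with countable example and output spaces. There is an $(\varepsilon,\delta)$-node DP algorithm $B$ such that, for every hypergraph $H=(V,E)$ with*
$$\nu_H(D)\ge L\,\nu_{H_0}(D)\quad\text{for all }D\ge1$$
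*and every distribution $P$ on examples,*
$$d_{\rm TV}\big(B(H,P^{E}),\ A(H_0,P^{E_0})\big)\le\delta+L|E_0|\delta_0 .$$

Here $P^E$ denotes i.i.d. examples on the edges. The algorithm $B$ is private on all inputs and is not tailored to $H$.

For example, $H$ may be any hypergraph that contains $L$ disjoint copies of $H_0$. But $H$ need not resemble $H_0$. Suppose $H_0$ consists of $n$ users with $m$ unshared examples each, so that $A$ is an ordinary user-level algorithm. Then $\nu_{H_0}(D)=n\min(m,D)$, and every $H$ with maximum degree at most $m$ and at least $Lnm$ edges qualifies.

We can also compete with all choices of $H_0$ at once. A *task* specifies a family of distributions and a set of acceptable outputs for each. Call $(H_0,A)$ a *$\beta$-solution* if $A$ is $(1,\delta/(LM))$-fixed-graph DP on $H_0$ and, on i.i.d. examples from any distribution in the family, fails with probability at most $\beta$.

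**Corollary 1.** *For every task on countable spaces and every $\beta$, there is a single $(2\varepsilon,\delta)$-node DP algorithm with the following guarantee. On i.i.d. examples, it fails with probability at most $\beta+3\delta$ on every $H$ such that $\nu_H\ge3L\,\nu_{H_0}$ for some $\beta$-solution $(H_0,A)$.*

Our second result is efficient and lets the examples depend arbitrarily on each other and on the hypergraph. Fix a function $\mathrm{loss}(y;x)\in[0,1]$. We say that an algorithm $A$ on $N$ examples *$\alpha$-fits* a dataset if, for every distribution $Q$ supported on its examples,
$$\mathbb E_{y\sim A(Q^N)}\,\mathbb E_{x\sim Q}\,\mathrm{loss}(y;x)\le\alpha .$$

**Theorem 2.** *Let $A$ be an example-level $(1,\delta_0)$-DP algorithm on $N$ examples, and let $\gamma\in(0,1]$. There is an $(\varepsilon,\delta+\delta_0)$-node DP algorithm that outputs models $y_1,\dots,y_T$, where $T=O(\ell/\gamma^2)$. It calls $A$ at most $T$ times and otherwise runs in polynomial time, given an oracle for the loss. If $A$ $\alpha$-fits the input, then with probability at least $1-\delta$ there is a set of*
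$$O\big(N\ell^6/(\gamma^6\varepsilon^2)\big)$$
*nodes such that every example $x_e$ with no owner in this set has $\frac1T\sum_t\mathrm{loss}(y_t;x_e)\le\alpha+\gamma$.*

For realizable binary classification, take $\alpha=1/4$ and $\gamma=1/8$. The majority vote is then correct on everything except the examples of $N\cdot\mathrm{poly}(\ell/\varepsilon)$ people. Proposition 1 shows that a linear dependence on $N$ is necessary, even under fixed-graph DP.

Theorem 2 also applies to gradient descent. Consider convex, 1-Lipschitz losses on the unit ball of $\mathbb R^d$ with values in $[0,1]$, and suppose some model has zero loss on every example. Let $A$ be private stochastic convex optimization [6]. The averaged model then has loss at most $2\gamma$ on all examples except those of $\sqrt d\cdot\mathrm{poly}(\ell/(\varepsilon\gamma))$ people.

*a) Technical contribution: Contribution bounding in Hellinger distance.* Projection methods usually control how many selected edges change when a node is removed. We ask only that the edge *weights* move little in Hellinger distance. An entropy regularizer provides this on every hypergraph, although the weights may move far in $\ell_1$.

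For $D=1$, sampling noise hides most of this movement, and example-level privacy hides the rest. Theorem 2 follows by reweighting the examples according to their current loss. This is modeled on the per-iteration, gradient-dependent selection of [3].

For large $D$, sampling noise is insufficient, and we use the randomness of the data. We resample so that the rate at which an edge's weight changes is independent of the edge's influence on the output. The resulting sum has square-root cancellation. Its variance is small because a private algorithm reveals little about which edges were sampled. This argument, Lemma 3, is the main step of the paper.

### B. Definitions

We write $F\approx_{\varepsilon,\delta}F'$ if $F(O)\le \mathrm e^\varepsilon F'(O)+\delta$ for every event $O$, and likewise with $F$ and $F'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions on neighboring inputs satisfy this relation. If $F\approx_{\varepsilon,\delta}F'\approx_{\varepsilon,\delta}F''$, then $F\approx_{2\varepsilon,(1+\mathrm e^\varepsilon)\delta}F''$.

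For nonnegative vectors, let $\mathrm{Hel}(w,w')=\sum_e(\sqrt{w_e}-\sqrt{w'_e})^2$. For distributions, $\mathrm{Hel}$ is at most the KL divergence. In general,
$$\sum_e\frac{(w_e-w'_e)^2}{w_e+w'_e}\le2\,\mathrm{Hel}(w,w'). \tag{1}$$

The letter $C$ denotes absolute constants that may change from line to line. Besides the Chernoff, Bernstein, and Azuma inequalities, we use two facts.

**Fact 1** ([7, Theorem 4.3]; see also [8, Theorem 1.5]). *Let $\sigma,b\in\mathbb R^n$, and let $\Xi=\sum_i\sigma_ib_{\Pi(i)}$ for a uniformly random permutation $\Pi$. For $q\ge1$, with probability at least $1-4\mathrm e^{-q}$,*
$$|\Xi-\mathbb E\,\Xi|\le C\Big(\|\sigma\|_2\|b\|_2\sqrt{q/n}+q\|\sigma\|_\infty\|b\|_\infty\Big).$$

**Fact 2** (Grönwall). *Suppose $f\ge0$ is continuously differentiable and $|f'(t)|\le\lambda_tf(t)+\eta_t$ on $[0,1]$, with $\lambda_t,\eta_t\ge0$. Then $f(1)\le \mathrm e^{\int\lambda}\big(f(0)+\int\eta\big)$, and likewise with the endpoints exchanged.*

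### C. Differential Privacy for Network-Structured Data

A dataset $G=(H,x)$ attaches an example $x_e$ to each edge. Every edge has a nonempty set of owners, and parallel edges are allowed. For $U\subseteq V$, the dataset $G-U$ omits the nodes in $U$ and all edges they own.

*a) Example-level DP.* Neighboring lists of examples differ in one entry.

*b) Fixed-graph DP [1].* Neighbors have the same hypergraph and differ only in the examples owned by one node.

*c) Node DP [4], [9].* Neighbors are pairs $G$ and $G-\{v\}$.

Restricting a feasible weight vector to $H-U$ shows that
$$\nu_H(D)-|U|D\le\nu_{H-U}(D)\le\nu_H(D). \tag{2}$$

### D. Related Work

*a) Node-private training.* The closest works are [2] and [3]. Bobocea and Smith combine a scalar Lipschitz extension with Kashin representations. Aden-Ali et al. also give a near-linear-time projection for simple graphs, improving on [10]. It composes with any algorithm that is already node-private on bounded-degree graphs. These methods are far more practical than ours, but they do not cover hypergraphs or arbitrary fixed-graph algorithms. On hypergraphs, node-private methods are known for sums and monotone statistics [5], [9].

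*b) User-level privacy without overlap.* Ghazi et al. [11] convert example-level algorithms into user-level ones for i.i.d. data, saving a factor of about $\sqrt m$ in the number of users. Our privacy wrapper adapts their deletion-based version of propose-test-release [12]. Their stability proof compares samples that differ in the examples of a few users. Ours must handle weights that change across the whole hypergraph.

*c) Other tools.* Stability through strong convexity appears in [13], [14]. Appendix B uses an infimal convolution as in [15] to reduce $\delta$. Generic reduction of $\delta$ was first obtained, with polynomial overhead, in [16]. Appendix C uses the max-information of private algorithms [17] and an argument in the spirit of the level-one inequality of Boolean analysis. Its independence of position and velocity follows the idea of the Maurey–Pisier proof of Gaussian concentration. For unshared examples, private boosting over smooth distributions and satisfying all but a few constraints are studied in [18], [19].

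## II. Methods

This section proves Theorem 1 and Corollary 1. We choose a large constant $C_1$, then a large constant $C_2$, and set
$$R=\Big\lceil\frac{3\ln(6/\delta)}{\varepsilon}\Big\rceil,\qquad q=\frac{C_1\ell^2}{\varepsilon},\qquad\rho=\frac{\varepsilon}{C_2\,q\ell^2},\qquad L=\frac{7200\,\ell^2q}{\rho}.$$
In particular, $q\ge40R\ell$. We may assume that $E_0\neq\emptyset$ and $L|E_0|\delta_0<1$, since Theorem 1 is otherwise trivial.

We first put $A$ in a normal form $A'$. It takes $J$ lists of examples, and list $j$ has length $N_j$ and a degree bound $D_j$. Set
$$W_j=12N_j/\rho,\qquad S_j=2\ell JW_j .$$
Algorithm 1 gives the construction, and the subsections define its parts.

> **Algorithm 1: Node-Private Simulation**
>
> 1. Give each edge an independent *mark* $(c_e,u_e)$, uniform on $\{1,\dots,J\}\times(0,1/J)$.
> 2. Compute the score $a(G)$ and a witness $U$ (Section II-D).
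> 3. Draw $Z\in\{0,\dots,2R\}$ with $\Pr[Z=z]\propto \mathrm e^{-\varepsilon|z-R|/3}$.
> 4. If $Z\ge a(G)$, return $\mathrm{Base}(G-U)$. Otherwise return $\bot$.
>
> **Base**$(H,x)$:
>
> 1. If $\nu_H(D_j)<S_j$ for some $j$, return $\bot$.
> 2. Set $w^j=W_j\cdot\mathrm{Project}(H,D_j,S_j,0)$ for each $j$, and return $\mathrm{Run}(w)$.
>
> **Run**$(w)$:
>
> 1. Put each edge $e$ in the set $I_{c_e}$ independently with probability $p_e=\rho\,(1-u_e/w_e^{c_e})_+^2$. Set $p_e=0$ if the weight is zero.
> 2. If $|I_j|<N_j$, pad $I_j$ to size $N_j$ with copies of a fixed example.
> 3. Let list $j$ hold the examples of a uniformly random ordered $N_j$-tuple of distinct members of $I_j$.
> 4. Return the output of $A'$ on these lists.

### A. Projection

For a distribution $\pi$ on $E$, define
$$\mathrm{load}_D(\pi)=\max\Big\{\max_e\pi_e,\ \frac1D\max_v\sum_{e\ni v}\pi_e\Big\}.$$
Its minimum over $\pi$ is $1/\nu_H(D)$. Given scores $g\in[0,\bar g]^E$, let $\mathrm{Project}(H,D,S,g)$ be the unique distribution that maximizes
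$$\Psi(\pi)=\langle\pi,g\rangle+\mathrm{Ent}(\pi)-S\cdot\mathrm{load}_D(\pi),$$
where $\mathrm{Ent}$ is Shannon entropy. We extend vectors on $H-U$ to $E$ by zeros.

**Lemma 1.** *Let $\nu_H(D)\ge S\ge1$, $\Lambda=\bar g+\ln M+1$, and $\pi=\mathrm{Project}(H,D,S,g)$. Then:*

1. *$\Psi(\pi')\le\Psi(\pi)-\mathrm{KL}(\pi'\|\pi)$ for every distribution $\pi'$ on $E$.*
2. *$\mathrm{load}_D(\pi)\le\Lambda/S$.*
3. *If $|U|D\Lambda\le S/2$, then $\mathrm{Hel}\big(\pi,\mathrm{Project}(H-U,D,S,g)\big)\le4|U|D\Lambda^2/S$.*

*Proof.* See Appendix A. ∎

### B. Normal Form

We split the examples of $H_0$ into disjoint blocks, group the blocks by size, and make the additive privacy parameter very small.

**Lemma 2.** *There are $J\le3\ell$ distinct powers of two $D_j\le 2M$ and a partition $E_0=E_1\cup\dots\cup E_J$ with $D_j/2<|E_j|\le\nu_{H_0}(D_j)$. There is also an algorithm $A'$ on $J$ lists, where list $j$ has $N_j$ examples divided into $n_j$ blocks, such that:*

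1. *$q\le n_j\le N_j\le50q|E_j|$ and $n_jD_j\le2N_j$.*
2. *$A'$ is $(1,\mathrm e^{-2q})$-DP under replacement of one block.*
3. *On i.i.d. examples from any $P$, the outputs of $A'$ and $A$ are within total variation distance $200q|E_0|\delta_0$.*

*Proof.* See Appendix B. ∎

### C. Resampling

Once the examples and marks are fixed, $\mathrm{Run}(w)$ is a distribution on outputs. For typical examples and marks, it is stable under small Hellinger changes to $w$.

**Lemma 3.** *For each $j$, fix $w^j,w'^j\in[0,1/J]^E$, both with sum $W_j$, such that $\mathrm{Hel}(w^j,w'^j)\le qD_j$. Let the examples be i.i.d. With probability at least $1-\mathrm e^{-q/2}$ over the examples and marks,*
$$\mathrm{Run}(w)\approx_{\varepsilon/6,\ \delta/15}\mathrm{Run}(w').$$

*Proof.* See Appendix C. ∎

Padding is rare for any such weights. Averaged over its mark, edge $e$ enters $I_j$ with probability $\rho w^j_e/3$, independently of other edges. Thus $\mathbb E|I_j|=4N_j$, and a Chernoff bound gives
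$$\Pr[\text{some list is padded}]\le J\mathrm e^{-q}. \tag{3}$$

### D. Privacy Analysis

Fix the marks. Call a dataset $K$ *$r$-steady* if
$$\mathrm{Base}(K-U)\approx_{\varepsilon/3,\ \delta/6}\mathrm{Base}(K-U')\quad\text{whenever }|U|,|U'|\le r .$$
Every dataset is $0$-steady. Deleting a node from an $r$-steady dataset leaves an $(r-1)$-steady one.

The *score* $a(G)$ is the least $i\in\{0,\dots,5R\}$ such that $G-U$ is $(5R-i)$-steady for some $U$ with $|U|\le i$. Such a set $U$ is a *witness*.

**Lemma 4.** *Algorithm 1 is $(\varepsilon,\delta)$-node DP.*

*Proof.* Let $G'=G-\{v\}$. Give shared edges the same marks, and condition on all marks.

If $U'$ witnesses $a(G')=i<5R$, then $U'\cup\{v\}$ shows that $a(G)\le i+1$. If $U$ witnesses $a(G)=i<5R$, then $U\setminus\{v\}$ shows that $a(G')\le i+1$. So the scores differ by at most one. Each endpoint of the range of $Z$ has mass at most $\delta/6$, so the comparison in Step 4 is $(\varepsilon/3,\delta/6)$-DP.

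If one score exceeds $2R$, that execution always returns $\bot$, and the other does so with probability at least $1-\delta/6$.

Otherwise, let $U$ and $U'$ be the two witnesses. Both $G-U$ and $G'-U'$ are $3R$-steady. Each becomes $G-(U\cup U'\cup\{v\})$ after at most $2R+1\le3R$ deletions. Hence
$$\mathrm{Base}(G-U)\approx_{2\varepsilon/3,\ 0.4\delta}\mathrm{Base}(G'-U').$$
Together with the comparison, this gives multiplicative loss $\mathrm e^\varepsilon$ and additive loss at most $0.4\delta+(\mathrm e^{2/3}+1)\delta/6<\delta$. ∎

### E. Accuracy Analysis

*Proof of Theorem 1.* Privacy is Lemma 4. For accuracy, we use only the following consequence of the hypothesis:
$$\nu_H(D_j)\ge L|E_j|\quad\text{for all }j. \tag{4}$$
Lemma 2 gives $L|E_j|\ge2S_j$. It also gives $N_j\ge qD_j/2$, so $S_j\ge20R\ell D_j$.

Fix $U$ with $|U|\le5R$. By (2), both $H$ and $H-U$ pass the test in Base. Apply Lemma 1 with $\Lambda=\ln M+1\le2\ell$. The weights for both hypergraphs are at most $W_j\Lambda/S_j\le1/J$, and they satisfy
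$$\mathrm{Hel}(w^j,w'^j)\le W_j\cdot\frac{4|U|D_j\Lambda^2}{S_j}\le40R\ell D_j\le qD_j .$$
By Lemma 3, $\mathrm{Base}(G)\approx_{\varepsilon/6,\delta/15}\mathrm{Base}(G-U)$ except with probability $\mathrm e^{-q/2}$.

There are at most $(M+1)^{5R}\le \mathrm e^{q/4}$ sets $U$. By a union bound and the triangle inequality, $G$ is $5R$-steady except with probability $\mathrm e^{-q/4}\le\delta/2$. In that case $a(G)=0$, and the algorithm returns $\mathrm{Base}(G)$.

Now consider $\mathrm{Base}(G)$ without conditioning on steadiness. It chooses distinct edges independently of the examples. Unless a list is padded, $A'$ therefore receives i.i.d. examples from $P$. By (3), padding has probability at most $\delta/2$. Part 3 of Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* There are at most $3\ell$ powers of two $D\le2M$. For each, release $\tilde\nu(D)=\nu_H(D)+\mathrm{Lap}(3\ell D/\varepsilon)$. By (2), this is $\varepsilon$-DP.

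Using only these values, choose a $\beta$-solution whose partition satisfies $\tilde\nu(D_j)\ge2L|E_j|$ for all $j$, and run Algorithm 1 for it. If there is none, return $\bot$.

With probability at least $1-\delta$, every estimate has error at most $LD/2$. Since $|E_j|>D_j/2$, the promised solution then qualifies, and every qualifying solution satisfies (4). The simulation adds at most $2\delta$ to the failure probability. ∎

## III. Results for Worst-Case Data

### A. Private Sampling

When two sampling distributions are close enough, no assumption on the examples is needed. Write $A(\pi^N)$ for the output of $A$ on the examples of $N$ edges drawn i.i.d. from $\pi$.

**Lemma 5.** *Let $A$ be example-level $(1,\delta_0)$-DP, and let $\varepsilon'\in(0,1]$ and $q'\ge1$. If $\mathrm{Hel}(\pi,\pi')\le\varepsilon'^2/(1000Nq')$, then for every assignment of examples to edges,*
$$A(\pi^N)\approx_{\varepsilon',\ \varepsilon'\delta_0+N\mathrm e^{-q'}}A(\pi'^N).$$

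*Proof.* Let $h=\mathrm{Hel}(\pi,\pi')$, $\Delta=\pi'-\pi$, $\pi(t)=\pi+t\Delta$, and $\kappa=\varepsilon'/(50q')$. Call an edge *large* if $|\Delta_e|>\kappa(\pi_e+\pi'_e)$. By (1), the large edges have $\sum|\Delta_e|\le2h/\kappa$.

Every other edge has $\pi_e(t)\ge(\pi_e+\pi'_e)/4$. Put $\theta_e=\Delta_e/\pi_e(t)$ on those edges, and $\theta_e=0$ on large edges and edges of zero mass. Then $|\theta_e|\le4\kappa$ and $\mathbb E_{\pi(t)}\theta^2\le8h$.

Fix an event $O$, and let $f(t)=\Pr[A(\pi(t)^N)\in O]$. Let $f_{i,e}$ be the same probability with the $i$-th draw $e_i$ set to $e$. Since $\sum_e\Delta_e=0$,
$$f'=\sum_{i=1}^N\sum_e\Delta_e(f_{i,e}-f).$$
Privacy of $A$ gives $|f_{i,e}-f|\le2f+\delta_0$. The large edges therefore contribute at most $(2Nh/\kappa)(2f+\delta_0)\le0.1\varepsilon'(2f+\delta_0)$ in absolute value.

The other edges contribute $\mathbb E[\mathbf 1_O\,\Xi]$, where $\Xi=\sum_i(\theta_{e_i}-\mathbb E\theta)$. We always have $|\Xi|\le8\kappa N$. By Bernstein's inequality, except with probability $2\mathrm e^{-q'}$,
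$$|\Xi|\le4\sqrt{Nhq'}+\tfrac{16}3\kappa q'\le0.3\varepsilon' .$$
Thus $|f'|\le\varepsilon'f+0.1\varepsilon'\delta_0+0.32N\mathrm e^{-q'}$, and Fact 2 gives the claim. ∎

### B. Node-Private Boosting

We may assume $N\le M$ and $\gamma\ge1/M$, since otherwise the bound in Theorem 2 exceeds $|V|$. For a large constant $C_3$, set
$$T=\Big\lceil\frac{8\ell}{\gamma^2}\Big\rceil,\quad\varepsilon'=\frac{\varepsilon}{2T},\quad q'=\ln\frac{2NT}\delta,\quad\Lambda=\gamma T+\ln M+1,\quad S=\frac{C_3Nq'\Lambda^2}{\varepsilon'^2}.$$
Then $S=O(N\ell^5/(\gamma^6\varepsilon^2))$.

> **Algorithm 2: Node-Private Boosting**
>
> 1. If $E=\emptyset$ or $\nu_H(1)+\mathrm{Lap}(2/\varepsilon)<2S$, return $T$ copies of a fixed model.
> 2. For $t=1,\dots,T$:
>    - Set $g_e=\gamma\sum_{i<t}\mathrm{loss}(y_i;x_e)$ for each edge.
>    - Set $\pi_t=\mathrm{Project}(H,1,S,g)$, and draw $y_t\sim A(\pi_t^N)$.
> 3. Return $y_1,\dots,y_T$.

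*Proof of Theorem 2.* For privacy, compare $G=(H,x)$ with $G-\{v\}$. If $\nu_H(1)<S$, each execution stops in Step 1 except with probability $\delta/2$.

Suppose instead that $\nu_H(1)\ge S$. Step 1 costs $\varepsilon/2$. Given the earlier models, shared edges have equal scores in both executions. By Lemma 1, the two versions of $\pi_t$ satisfy $\mathrm{Hel}\le4\Lambda^2/S$. Lemma 5 therefore applies in every round. Basic composition gives $(\varepsilon,\delta+\delta_0)$-DP.

For accuracy, we use Lovász's bound [20]: the edges of any hypergraph $H'$ can be covered by $(1+\ln M)\,\nu_{H'}(1)$ nodes. If $\nu_H(1)<3S$, then $O(S\ell)$ nodes cover every edge, and we are done. Otherwise the algorithm passes Step 1 except with probability $\delta/2$.

Let $\Psi_t$ be the objective in round $t$, defined also for $t=T+1$, and let $z_t(e)=\mathrm{loss}(y_t;x_e)$. By part 1 of Lemma 1 and Hoeffding's lemma,
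$$\max\Psi_{t+1}-\max\Psi_t\le\max_\pi\big\{\gamma\langle\pi,z_t\rangle-\mathrm{KL}(\pi\|\pi_t)\big\}=\ln\mathbb E_{\pi_t}\mathrm e^{\gamma z_t}\le\gamma\langle\pi_t,z_t\rangle+\frac{\gamma^2}8 .$$
Also, $\max\Psi_1\le\ln M$. Summing over rounds shows that every $\pi$ with $\mathrm{load}_1(\pi)\le1/S$ satisfies
$$\frac1T\sum_t\langle\pi,z_t\rangle\le\frac1T\sum_t\langle\pi_t,z_t\rangle+\frac\gamma8+\frac{1+\ln M}{\gamma T}.$$
The last term is at most $\gamma/4$. Each $\langle\pi_t,z_t\rangle$ lies in $[0,1]$ and has conditional mean at most $\alpha$. By Azuma's inequality, their average is at most $\alpha+\gamma/4$, except with probability $\mathrm e^{-\ell}\le\delta/2$.

The right side is then at most $\alpha+5\gamma/8$. So the edges with average loss above $\alpha+\gamma$ support no distribution of load at most $1/S$. They form a hypergraph $H'$ with $\nu_{H'}(1)<S$, which $O(S\ell)$ nodes cover.

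For the running time, it suffices to maximize each concave function $\Psi_t$ to additive error $1/S$, which takes polynomial time. By part 1 of Lemma 1, whose proof does not use the bound on $\nu_H$, the resulting distribution has $\mathrm{Hel}\le1/S$ from $\pi_t$. This changes the Hellinger bound in the privacy proof by a constant factor, which $C_3$ absorbs. It changes each $\langle\pi_t,z_t\rangle$ by at most $S^{-1/2}\le\gamma/8$, which is within the slack above. ∎

### C. Optimality

**Proposition 1.** *Fix a binary concept class and an integer $k\ge1$. Consider a $(1,\delta_0)$-fixed-graph DP algorithm, with $\delta_0\le1/10$, on $50k$ nodes that each own one unshared example. Suppose that on every realizable input, with probability at least $49/50$, its mistakes are covered by $k$ nodes. Then it is an example-level $(1,\delta_0)$-DP learner on $50k$ examples, with expected error at most $1/4$ on every realizable distribution.*

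*Proof.* On this hypergraph the two privacy notions coincide. The expected training error is at most $1/25$. Replacing training example $x_i$ by a fresh draw raises the probability of erring on $x_i$ by at most a factor $\mathrm e$, plus $\delta_0$. After that replacement, $x_i$ is an independent test point. Averaging over $i$ bounds the expected test error by $\mathrm e/25+\delta_0<1/4$. ∎

## IV. Discussion

Theorem 1 answers the accuracy part of the question in [1] for i.i.d. examples, up to a factor $\mathrm{poly}(\ell/\varepsilon)$ in the amount of data. It does not answer the efficiency part, because Algorithm 1 compares entire output distributions. Its independence assumption also excludes examples whose distribution depends on their owners. Theorem 2 has neither restriction, but it needs a learner that fits every reweighting of the data.

We have not optimized the exponents, and neither algorithm is meant for deployment as stated. Both give approximate DP, whereas [3] gives Gaussian DP. It remains open whether the overhead can be made linear in $1/\varepsilon$, and whether the equivalence in Theorem 1 extends to owner-dependent distributions.

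## LLM Usage Considerations

This paper was written by an LLM. The proofs have not been machine-checked.

## Appendix A: Projection

*Proof of Lemma 1.* **Part 1.** Write $\Psi=\mathrm{Ent}+\Phi$, where $\Phi$ is concave and Lipschitz. Entropy has infinite slope at zero, so $\pi$ has full support. Optimality along the segment from $\pi$ to $\pi'$, together with concavity of $\Phi$, gives
$$\langle\nabla\mathrm{Ent}(\pi),\pi'-\pi\rangle+\Phi(\pi')-\Phi(\pi)\le0 .$$
The claim follows from the identity
$$\mathrm{Ent}(\pi')=\mathrm{Ent}(\pi)+\langle\nabla\mathrm{Ent}(\pi),\pi'-\pi\rangle-\mathrm{KL}(\pi'\|\pi).$$

**Part 2.** Some distribution has load at most $1/S$. Therefore
$$-1\le\Psi(\pi)\le\bar g+\ln M-S\cdot\mathrm{load}_D(\pi).$$

**Part 3.** Assume $U\ne\emptyset$. Let $m$ be the mass that $\pi$ puts on edges meeting $U$. By part 2, $m\le\bar m:=|U|D\Lambda/S\le1/2$. Also $\bar m\ge1/M$, because $S\le\nu_H(D)\le M$.

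Let $\hat\pi$ be $\pi$ conditioned on avoiding $U$. Passing from $\pi$ to $\hat\pi$ has three effects:

- The linear term falls by at most $m\bar g$.
- The entropy falls by at most $m\ln M+m\ln(\mathrm e/m)$, by the chain rule.
- The load grows by a factor of at most $1+2m$, so the penalty grows by at most $2m\Lambda$.

Since $m\ln(\mathrm e/m)\le\bar m\ln(\mathrm e/\bar m)\le\bar m\Lambda$, we get $\Psi(\pi)-\Psi(\hat\pi)\le4\bar m\Lambda$. The maximizer $\pi'$ for $H-U$ has $\Psi(\pi')\ge\Psi(\hat\pi)$. Part 1 now gives $\mathrm{Hel}(\pi,\pi')\le\mathrm{KL}(\pi'\|\pi)\le4\bar m\Lambda$. ∎

## Appendix B: Normal Form

*Proof of Lemma 2.* **Blocks.** Repeatedly pick a node of $H_0$ with maximum remaining degree, and remove its remaining edges as one block. Each block is owned by one node, so $A$ is $(1,\delta_0)$-DP under replacement of a block.

For each power of two $D$, group the blocks whose sizes lie in $(D/2,D]$. The nonempty groups define the sets $E_j$ and bounds $D_j$. There are at most $\log_2M+2\le3\ell$ of them. Just before the first block of $E_j$ is removed, all remaining degrees are at most $D_j$. Hence $|E_j|\le\nu_{H_0}(D_j)$.

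**Construction.** Let $r=\lceil8q\rceil+2$ and $K=6r$, so $q\le K\le50q$. The input $z$ of $A'$ holds $K$ *candidates* for each block of $A$. Each candidate is one block of $A'$, and list $j$ holds the candidates for the blocks of $E_j$. This gives part 1.

Consider choosing one uniformly random candidate per block and running $A$. For a set $U$ of candidates, let $F_y(z;U)$ be the probability that the output is $y$ and no member of $U$ is chosen. Write $F_y(z)=F_y(z;\emptyset)$. Define
$$F^{(i)}_y(z)=\min_{|U|\le i}\mathrm e^{|U|/4}F_y(z;U),\qquad\bar F_y(z)=\sum_{i=0}^r\mu_iF^{(i)}_y(z),$$
where the weights $\mu_i\propto \mathrm e^{i/4}$ sum to one. Note that $\bar F_y(z)\le F_y(z)$. The algorithm $A'$ outputs $y$ with probability proportional to $\bar F_y(z)$.

**Accuracy.** Fix $z$, and let $F^b$ be the output law given that candidate $b$ is chosen. Privacy gives $F^b(O)\le \mathrm e\,F(O)+\delta_0$ for every $O$. So the set $\{y:F_y^b>3F_y\}$ has $F$-mass at most $\delta_0/(3-\mathrm e)\le4\delta_0$.

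Suppose $y$ lies in none of these sets. For $|U|\le r$, a union bound gives
$$F_y(z;U)\ge(1-3|U|/K)F_y(z)\ge \mathrm e^{-|U|/4}F_y(z).$$
Hence $\bar F_y(z)=F_y(z)$ for such $y$. The total mass of $\bar F(z)$ is therefore at least $1-4K|E_0|\delta_0\ge3/4$. It follows that $A'(z)$ is within total variation distance $200q|E_0|\delta_0$ of $F(z)$. For i.i.d. examples, the average of $F(z)$ is exactly the output law of $A$. This gives part 3.

**Privacy.** Let $z$ and $z'$ differ in candidate $b$. Then
$$F_y(z;U\cup\{b\})=F_y(z';U\cup\{b\})\le F_y(z';U),$$
so $F_y^{(i)}(z)\le \mathrm e^{1/4}F_y^{(i-1)}(z')$ for $i\ge1$. Summing over $i$ gives
$$\bar F_y(z)\le \mathrm e^{1/2}\bar F_y(z')+\mathrm e^{-r/4}F_y(z).$$
Normalization costs a factor of at most $4/3$. Part 2 follows because $\frac43\mathrm e^{1/2}<\mathrm e$ and $\frac43\mathrm e^{-r/4}\le \mathrm e^{-2q}$. ∎

## Appendix C: Resampling

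*Proof of Lemma 3.* Constants in this proof do not depend on $C_1$ or $C_2$. Call a quantity *negligible* if it is at most $\mathrm e^{C\ell-q}$. This property survives multiplication by fixed powers of $M$, $J$, and $1/\delta$.

Let $\omega$ denote the examples and marks. Interpolate linearly, setting $w^j(t)=(1-t)w^j+tw'^j$. Let $p_e(t)$ be the resulting sampling probabilities, and let $F_y(t)$ be the probability that $\mathrm{Run}(w(t))$ outputs $y$, given $\omega$. Each $p_e(t)$ is monotone and continuously differentiable, and $F_y$ is multilinear in $p$.

Fix $t\in(0,1)$, and put $s=\min(t,1-t)$. The *active set* for list $j$ is
$$\mathcal A_j=\{e:c_e=j,\ u_e<w^j_e(t)\}.$$
Edge $e$ belongs to it with probability $w_e^j(t)$. For $e\in\mathcal A_j$, let $\tau_e=u_e/w_e^j(t)$ and $\theta_e=(w'^j_e-w^j_e)/w^j_e(t)$. Then
$$p_e=\rho(1-\tau_e)^2,\qquad\dot p_e=2\rho\,\tau_e(1-\tau_e)\,\theta_e . \tag{5}$$
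Inactive edges have $p_e=\dot p_e=0$.

Let $\partial_eF_y$ be the derivative of $F_y$ in $p_e$. When $F_y>0$, define the *influence* $\varphi_e=\partial_eF_y/F_y$. In Steps 1–3, probabilities refer to the experiment that draws $\omega$ and then runs $\mathrm{Run}(w(t))$ to obtain $y$.

**Step 1: Each influence is bounded.** We have $\partial_eF=F^1-F^0$, where $F^1$ and $F^0$ are the output laws with $e$ forced into or out of its set $I_j$.

The corresponding lists can be coupled to differ in at most one entry. If the set without $e$ needs padding, then $x_e$ replaces one padding example. Otherwise, draw the tuple from the set with $e$, and replace $e$, if present, by a uniformly random unused member.

Thus $F^1\approx_{1,\mathrm e^{-2q}}F^0$. Since $F_y\ge\min(F_y^0,F_y^1)$, there are $r_{e,y}\ge0$ with
$$|\partial_eF_y|\le1.8F_y+r_{e,y},\qquad\sum_yr_{e,y}\le2\mathrm e^{-2q}. \tag{6}$$
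Call $(\omega,y)$ *regular* if $F_y>0$ and $|\varphi_e|\le2$ for all active edges. By (6), irregularity has probability at most $10M\mathrm e^{-2q}$.

**Step 2: The total squared influence is small.** Fix $j$, and let
$$\Gamma=\sum_{e\in\mathcal A_j}p_e\varphi_e^2 .$$
We show that $\Gamma\le160n_j$ except with negligible probability.

First consider $A'$ on i.i.d. input. Let $a_i(y)$ be the probability of output $y$, given the first $i$ blocks of list $j$ and all other lists. Block privacy gives $a_i\approx_{1,\mathrm e^{-2q}}a_{i-1}$. Hence the set $\{y:a_i(y)>\mathrm e^2a_{i-1}(y)\}$ has $a_i$-mass at most $2\mathrm e^{-2q}$. Multiplying over the blocks,
$$a_{n_j}(y)\le \mathrm e^{2n_j}a_0(y) \tag{7}$$
except with probability $2n_j\mathrm e^{-2q}\le \mathrm e^{-q}$. By (3), inequality (7) also holds in our experiment except with negligible probability.

Define the statistic
$$\Xi=\sum_{e\in\mathcal A_j}\varphi_e\,(\mathbf 1[e\in I_j]-p_e).$$
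Let $\mathcal E$ be the event that $(\omega,y)$ is regular, $\Gamma>160n_j$, and $\Xi\ge\Gamma/4$.

Consider a *decoupled* experiment in which $y$ is drawn from $a_0$, which ignores list $j$. Keep $\varphi$ and $\Gamma$ as the same functions of $(\omega,y)$. Given $(\omega,y)$, the indicators in $\Xi$ are now independent with means $p_e$. For regular $(\omega,y)$, the summands are bounded by $2$ and have total variance at most $\Gamma$. Bernstein's inequality gives
$$\Pr[\Xi\ge\Gamma/4\mid\omega,y]\le \mathrm e^{-\Gamma/40}.$$
So $\mathcal E$ has decoupled probability at most $\mathrm e^{-4n_j}$. The likelihood ratio between the two experiments is $a_{n_j}(y)/a_0(y)$. By (7) and $n_j\ge q$, the true probability of $\mathcal E$ is negligible.

In the true experiment, Bayes' rule gives
$$\Pr[e\in I_j\mid\omega,y]=p_e+p_e(1-p_e)\varphi_e .$$
Since $p_e\le\rho\le1/2$, we get $\mathbb E[\Xi\mid\omega,y]\ge\Gamma/2$. For regular $(\omega,y)$ we also have $|\Xi|\le2M$. Therefore, whenever $(\omega,y)$ is regular and $\Gamma>160n_j$,
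$$\Pr[\mathcal E\mid\omega,y]\ge\frac\Gamma{8M}\ge\frac1{8M}.$$
Such pairs $(\omega,y)$ thus have probability at most $8M\Pr[\mathcal E]$, which is negligible.

**Step 3: The changes cancel.** Fix $j$, and put
$$\sigma_e=s\,\theta_e,\qquad b_e=2\rho\,\tau_e(1-\tau_e)\varphi_e .$$
By (5), list $j$ contributes $\frac1s\sum_{e\in\mathcal A_j}\sigma_eb_e$ to $\dot F_y/F_y$. By Steps 1 and 2, except with negligible probability,
$$\max_{e\in\mathcal A_j}|b_e|\le\rho,\qquad\sum_{e\in\mathcal A_j}b_e^2\le4\rho\Gamma\le640\rho n_j . \tag{8}$$

The formula for $\sigma_e$ is deterministic, and we extend it to every edge with $w^j_e(t)>0$. Since $w_e^j(t)\ge s(w_e^j+w'^j_e)$, we have $|\sigma_e|\le1$. By (1), and because the two weight vectors have equal sums,
$$\sum_ew^j_e(t)\sigma_e^2\le2s\,\mathrm{Hel}(w^j,w'^j)\le qD_j,\qquad\sum_ew^j_e(t)\sigma_e=0 .$$
Edges enter $\mathcal A_j$ independently. By the Chernoff and Bernstein inequalities, except with negligible probability,
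$$|\mathcal A_j|\ge\frac{W_j}2,\qquad\sum_{e\in\mathcal A_j}\sigma_e^2\le CqD_j,\qquad\Big|\sum_{e\in\mathcal A_j}\sigma_e\Big|\le Cq\sqrt{D_j}. \tag{9}$$

Now condition on all the active sets. The pairs $(\tau_e,x_e)$ on active edges are i.i.d. with law $\mathrm{Unif}(0,1)\times P$, *regardless of the edges' weights*. Moreover, $F$ depends only on the unordered collection of pairs in each active set.

Condition further on these collections and on $y$. The assignment of pairs to the edges of $\mathcal A_j$ remains a uniformly random bijection. The value $b_e$ is determined by the pair assigned to $e$, the collections, and $y$. Hence $(b_e)_{e\in\mathcal A_j}$ is a uniformly random permutation of a fixed vector. The conditioning also determines whether (8) and (9) hold.

Suppose they do. Lemma 2 gives
$$\frac{D_j\rho n_j}{W_j}=\frac{\rho^2n_jD_j}{12N_j}\le\frac{\rho^2}6 .$$
By Cauchy–Schwarz, the conditional mean of $\sum\sigma_eb_e$ has absolute value
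$$\frac{|\sum\sigma_e|\,|\sum b_e|}{|\mathcal A_j|}\le Cq\sqrt{\frac{D_j\rho n_j}{W_j}}\le Cq\rho .$$
By Fact 1, the deviation from this mean is at most $C\big(q\sqrt{D_j\rho n_j/W_j}+q\rho\big)\le Cq\rho$, except with probability $4\mathrm e^{-q}$. Summing over $j$, except with negligible probability,
$$|\dot F_y|\le\frac{CJq\rho}{s}\,F_y . \tag{10}$$

**Step 4: Integration.** Define
$$\lambda_t=\begin{cases}CJq\rho/s&\text{if }s\ge1/M,\\[2pt]2\sum_e|\dot p_e|&\text{if }s<1/M,\end{cases}\qquad\eta_t=\sum_y\big(|\dot F_y|-\lambda_tF_y\big)_+ ,$$
with $C$ as in (10).

Suppose $s\ge1/M$. Then (5) gives $\sum_e|\dot p_e|\le M^2$. Let $O_t$ be the set of outputs that violate (10). By (6),
$$\eta_t\le M^2\big(2F(O_t)+2\mathrm e^{-2q}\big).$$
By Step 3, $\mathbb E_\omega\eta_t$ is negligible, uniformly in $t$. Over this range of $t$, we have $\int\lambda_t\,dt\le Cq\rho\ell^2$.

For the range $s<1/M$, let
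$$X_e=\frac1\rho\int_{s<1/M}|\dot p_e|\,dt .$$
These variables are independent, and they lie in $[0,1]$ because $p_e$ is monotone. Recall that $\mathbb E\big[p_e\mathbf 1[c_e=j]\big]=\rho w_e^j(t)/3$, and note that $\sum_jW_j\le M$. Monotonicity then gives
$$\sum_e\mathbb EX_e=\frac2{3M}\sum_j\|w^j-w'^j\|_1\le\frac43 .$$
By a Chernoff bound, $\sum_eX_e\le q+3$ except with probability $\mathrm e^{-q}$. In that case, this range contributes at most $2\rho(q+3)$ to $\int\lambda_t$. By (6), it always contributes at most $2M\mathrm e^{-2q}$ to $\int\eta_t$.

Take $C_2$ large, and apply Markov's inequality to $\int\eta_t$. Except with negligible probability over $\omega$,
$$\int_0^1\lambda_t\,dt\le\frac\varepsilon6,\qquad\int_0^1\eta_t\,dt\le\frac\delta{30}.$$
For large $C_1$, the exceptional probability is at most $\mathrm e^{-q/2}$.

Fix any other $\omega$ and any event $O$. The function $f(t)=\sum_{y\in O}F_y(t)$ is a polynomial in $p(t)$ and satisfies $|f'|\le\lambda_tf+\eta_t$. Fact 2 gives $\mathrm{Run}(w)\approx_{\varepsilon/6,\delta/15}\mathrm{Run}(w')$. ∎
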